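# Crowdsourced Labeling for the Worker-Task Specialization Model When the Crowd Can Be Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $d$-type specialization model, a specialist answers a binary task correctly with probability $p$, and any other worker does so with probability $q$. Existing guarantees assume $q\ge1/2$. We ask what this assumption is worth. We give each task its own unknown pair $(p_i,q_i)$ and assume only $p_i-q_i\ge\Delta$, so that even the specialists may usually be wrong. We show that the labels can be recovered, with no gold tasks and no extra questions, if and only if $d\ge3$ and workers may answer at least three tasks each. With $r\le d/\Delta^2$ tasks per worker, error $\alpha$ costs $\Theta\big(\frac{d^3}{r\Delta^4}\ln\frac d\alpha\big)$ non-adaptive queries per task. With unrestricted workloads and $d\to\infty$, we find the minimax number of queries per task with its exact leading constant, uniformly in $\alpha$. It is the same as when $q=1/2$ and $p=1/2+\Delta$ are known.

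## I. Introduction

We study the inference of binary labels from the noisy answers of a crowd. Inference algorithms for this problem need some way to tell the truth from its negation. Those designed for the Dawid–Skene model [1] assume that the workers are, on the whole, better than random guessing [2]–[5].

The same holds for the $d$-type specialization model. Shah and Lee Yu [6] introduced it with non-specialists who guess at random. Kim and Chung [7] allowed non-specialists any reliability $q\in[1/2,p)$, and Kim, Lee and Chung [8] allowed a reliability matrix with entries in $[1/2,1]$. However, a task that calls for a specialist may well be one on which a layperson is drawn to the wrong answer.

Known remedies for a wrong majority ask workers to predict each other's reports [9], [10], or recover the labels up to a permutation that side information must resolve [11]. The method of [12] looks for a few accurate experts through their agreement on sets of questions.

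In this work, we remove the condition $q\ge1/2$ and let the reliabilities change arbitrarily from task to task. We assume only that specialists do better than non-specialists. The popular answer to a task then says nothing about its label. What remains informative is the direction in which one worker type departs from all the others. We determine when this direction can be learned and how many queries it takes. Our first algorithm works with any workload of at least three tasks, and it extends to overlapping and graded specialties. Our second algorithm uses large workloads and attains the optimal leading constant.

## II. Problem Formulation

There are $m$ tasks and an unlimited pool of workers. The task types $t_i$ and the worker types $w_j$ are hidden, independent and uniform on $[d]$, where $d\ge2$. Task $i$ has an unknown label $a_i\in\{\pm1\}$ and unknown reliabilities $p_i,q_i\in[0,1]$. These are arbitrary, subject to

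$$p_i-q_i\ge\Delta. \tag{1}$$

The numbers $d$ and $\Delta\in(0,1/2)$ are known. Task $i$ is assigned to a set $\mathcal N_i$ of workers. Given the types, the answers $m_{ij}\in\{\pm1\}$ are independent, and $m_{ij}=a_i$ with probability

$$f_{ij}=q_i+(p_i-q_i)\,\mathbb 1(w_j=t_i). \tag{2}$$

We write $x_{ij}=\mathbb 1(m_{ij}=1)$.

A scheme has *workload* $r$ if no worker answers more than $r$ tasks. It is *non-adaptive* if all the sets $\mathcal N_i$ are chosen in advance. It is *sequential* if $\mathcal N_i$ may depend on the answers to tasks $1,\dots,i-1$, as in the algorithms of [6], [7]. Schemes may be randomized.

A budget $L$ is *achievable* if, for all large $m$, there is a scheme that uses at most $Lm$ queries in expectation and satisfies

$$\frac1m\sum_{i=1}^m\mathbb P(\hat a_i\ne a_i)\le\alpha \tag{3}$$

for all admissible labels and reliabilities. We study three infima of achievable budgets:

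- $L_r$, over non-adaptive schemes of workload $r$, under (1);
- $L_{\sf seq}$, over sequential schemes of any workload, under (1);
- $L^\circ_{\sf seq}$, over the same schemes, when every task is known to have $(p_i,q_i)=(\frac12+\Delta,\frac12)$.

Our lower bounds hold for every $m$.

We use Harris's inequality [19] in the following form. If $F$ is nondecreasing and $G$ is nonincreasing in each of several independent real random variables, then $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$.

## III. Performance Baselines

### A. Majority Voting

If every $q_i\ge1/2$, Hoeffding's inequality shows that majority voting achieves (3) at workload one with

$$L_{\sf mv}=\frac{d^2}{2\Delta^2}\ln\frac1\alpha. \tag{4}$$

On a task with $p_i+(d-1)q_i<d/2$, its error probability tends to one as the number of answers grows.

### B. Clustering and Type Matching

The algorithms of [6], [7] cluster the workers using on the order of $d^2\Delta^{-4}\ln(d/\alpha)$ pilot tasks per worker. They then match each task to the cluster whose vote is most lopsided. For $q=1/2$ and $p=1/2+\Delta$, Theorem 1 of [7] gives the budget

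$$L_{\sf KC}=\frac{4d}{\Delta^2}\ln\frac{6d+3}{\alpha}. \tag{5}$$

The converse of [8] is a bound for known fidelities. It has order $d\Delta^{-2}\ln(1/\alpha)$ here, and so does not decide whether the $\ln d$ term is needed. If $p_i+q_i<1$, the non-specialists cast the most lopsided votes, and type matching fails.

**Remark 1 (Our contributions).** The value of the assumption $q\ge1/2$ depends on the regime.

- If $d=2$ or $r\le2$, no scheme can beat guessing without it (Theorem 1).
- If $d\ge3$ and $3\le r\le d/\Delta^2$, it is unnecessary, but dropping it multiplies the budget (4) by a factor of order at least $d/(r\Delta^2)$ (Theorems 2 and 3).
- For unrestricted workloads and large $d$, dropping it does not change the minimax budget to first order (Theorem 4). That budget is asymptotically at most a quarter of (5), and its $\ln d$ term is necessary even when $q=1/2$.

**Remark 2 (Earlier ideas that we use).** Identification from third moments, or from three conditionally independent observations, is classical [14], [15]. In crowdsourcing it is applied to triples of workers, and leaves a sign that must be fixed by assumption [3]–[5]. We apply it to triples of tasks, where it determines the sign. We also use the covariance ratio of [5], the grouping by $2\times2$ minors of [16], and a clustering statistic in the style of [17].

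Once workers are clustered, our problem is close to universal outlier hypothesis testing [13]. There three sequences are needed, and ignorance of the typical distribution becomes free when the sample size and then the number of sequences tend to infinity. Theorem 4 concerns the direction of the outlier, covers all joint scalings of $d$ and $\alpha$, and identifies the least favorable typical distribution. Its exponent calculations follow Gallager's treatment of orthogonal signals [18].

## IV. Main Results

### A. When the Labels Cannot Be Recovered

In the *balanced instance*, every task has $p_i=\frac12+\Delta-\frac\Delta d$ and $q_i=\frac12-\frac\Delta d$. Each worker is then correct exactly half of the time, and

$$\mathbb E[m_{ij}\mid t_i,w_j]=2\Delta a_i\big(\mathbb 1(w_j=t_i)-1/d\big). \tag{6}$$

**Theorem 1.** *If $d=2$, or if the workload is at most two, every scheme has worst-case error at least $1/2$. This holds for any budget and any form of adaptivity.*

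**Proof.** Take the balanced instance. The errors of any fixed estimate against the label vectors $a$ and $-a$ sum to one. It therefore suffices to show that the data have the same law under $a$ and $-a$.

If $d=2$, replacing each $(a_i,t_i)$ by $(-a_i,3-t_i)$ preserves both (6) and the law of the types.

Now let the workload be at most two, and condition on the task types. A single answer is a fair coin. A worker answers tasks $i,i'$ with $y,y'$ with probability

$$\tfrac14\Big(1+4\Delta^2a_ia_{i'}\,yy'\big(\mathbb 1(t_i=t_{i'})/d-1/d^2\big)\Big),$$

which is even in $a$. The probability of a transcript is the product of one such factor per worker and of the scheme's decision probabilities, which do not involve $a$. ∎

### B. First Algorithm: When Workloads Are Bounded

We state the first algorithm for a more general model. Each worker has a skill vector $s_j\in[0,1]^d$, drawn independently from an unknown law, and

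$$f_{ij}=q_i+(p_i-q_i)\,s_j(t_i). \tag{7}$$

Let $\sigma_j(z)$ be $s_j(z)$ standardized to mean zero and variance one, and let $\Gamma(z,z')=\mathbb E[\sigma_j(z)\sigma_j(z')]$. For known $v>0$ and $\theta\in(0,1]$, and for all $z\ne z'$, we assume

$$\operatorname{Var}s_j(z)\ge v,\qquad \mathbb E[\sigma_j(z)^3]>0,\qquad -1+\theta\le\Gamma(z,z')<1. \tag{8}$$

In model (2), $s_j(z)=\mathbb 1(w_j=z)$ has third central moment $(d-1)(d-2)/d^3$, and $\Gamma(z,z')=-1/(d-1)$. So for $d\ge3$, (8) holds with $v=(d-1)/d^2$ and $\theta=1/2$.

Given the task types, we can write

$$\mathbb E[x_{ij}\mid s_j]=\mu_i+h_i\,\sigma_j(t_i),\qquad \operatorname{sign}h_i=a_i,\qquad |h_i|\ge h:=\Delta\sqrt v. \tag{9}$$

**Algorithm 1 (for workload $r\ge3$).** Let $g=\lfloor r/2\rfloor$.

- *Stage 1 (Calibrating Pilot Tasks).* Take disjoint sets $\mathcal S_1,\dots,\mathcal S_g$ of $\lceil m^{1/12}\rceil$ pilot tasks each. Give every triple of pilot tasks to $\lceil\sqrt m\rceil$ new workers. From the variables $x_{kj}$, compute the empirical means $\hat\mu_k$, covariances $\hat M_{kk'}$ and third central moments $\hat M_{kk'k''}$, for distinct pilots $k,k',k''$.

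  Put $k$ and $k'$ in the same class if, for all pilots $u,u'\notin\{k,k'\}$,
  $$|\hat M_{ku}\hat M_{k'u'}-\hat M_{ku'}\hat M_{k'u}|\le m^{-1/10}. \tag{10}$$
  For each pilot $k$, pick two others $k',k''$ in its class and set
  $$\hat h_k=\operatorname{sign}\big(\hat M_{kk'k''}\hat M_{k'k''}\big)\,\big|\hat M_{kk'}\hat M_{kk''}/\hat M_{k'k''}\big|^{1/2}.$$
  Let $\phi_{ez}$ be the fraction of $\mathcal S_e$ that lies in class $z$.

- *Stage 2 (Skill Scores and Labeling).* Divide the other tasks into batches of $g$, and give each batch to $l$ new workers. Each such worker $j$ also answers an independent uniform task $k_e\in\mathcal S_e$, for every $e\le g$. Compute
  $$\hat\sigma_j(z)=\sum_{e=1}^g\mathbb 1(k_e\text{ is in class }z)\,\frac{x_{k_ej}-\hat\mu_{k_e}}{g\,\phi_{ez}\,\hat h_{k_e}},\qquad T_{iz}=\frac1l\sum_{j\in\mathcal N_i}x_{ij}\,\hat\sigma_j(z), \tag{11}$$
  and output
  $$\hat a_i=\operatorname{sign}\big(\max_zT_{iz}+\min_zT_{iz}\big). \tag{12}$$

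The assignment is non-adaptive. In both of our algorithms, the output is arbitrary if a step is undefined.

**Theorem 2.** *Under (1), (7) and (8), for every $r\ge3$ and all large $m$, Algorithm 1 achieves (3) with*

$$O\left(\frac1{\theta^2}\Big(\frac1{v\Delta^2}+\frac d{rv^2\Delta^4}\Big)\ln\frac d\alpha\right)$$

*queries per task. The implied constant is universal.*

**Remark 3.** Suppose each task type has its own set of specialists, of probability between $\pi$ and $1/3$. If these sets are distinct, then (8) holds with $v=2\pi/3$ and $\theta=1/2$, however they overlap. For such $0$–$1$ skills, positive skewness says exactly that specialists are a minority. Some asymmetry of this kind is needed, because the substitution $(s,a_i,p_i,q_i)\mapsto(1-s,-a_i,1-q_i,1-p_i)$ preserves the law of the answers.

**Proof.** Stage 1 uses $O(m^{3/4})$ queries, so the budget is $2l+o(1)$. Here and below in this proof, limits are for $m\to\infty$, uniformly in $(a_i,p_i,q_i)$.

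We first analyze the calibration. With probability $1-o(1)$, every type makes up at least a fraction $1/(2d)$ of every $\mathcal S_e$. By Hoeffding's inequality, with probability $1-o(1)$ all the empirical moments are also within $O(m^{-1/5})$ of their true values.

By (9), the true covariance is $M_{kk'}=h_kh_{k'}\Gamma(t_k,t_{k'})$. Hence the true minor in (10) vanishes when $t_k=t_{k'}$. Otherwise, choosing $t_u=t_k$ and $t_{u'}=t_{k'}$ makes its absolute value at least $h^4(1-\Gamma(t_k,t_{k'})^2)>0$. So for large $m$ the classes are the types, up to a renaming that does not affect (12).

For three pilots of type $z$,

$$\frac{M_{kk'}M_{kk''}}{M_{k'k''}}=h_k^2,\qquad M_{kk'k''}M_{k'k''}=h_k\,(h_{k'}h_{k''})^2\,\mathbb E[\sigma_j(z)^3].$$

Positive skewness gives $\hat h_k=h_k+o(1)$. We condition on the task types and on this outcome of Stage 1. Replacing $(\hat\mu_k,\hat h_k)$ by $(\mu_k,h_k)$ changes both quantities in (11) by $o(1)$, uniformly, so we analyze them with the true values.

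We next bound the fluctuations of a score. Fix $j$ and $z$, omit them from the notation, and let $\xi_e$ be the $e$-th summand of $\hat\sigma$. Given $s$, the $\xi_e$ are independent, with

$$\mathbb E[\xi_e\mid s]=\frac\sigma g,\qquad |\xi_e|\le\frac{2d}{gh},\qquad \mathbb E[\xi_e^2\mid s]\le\frac{2d}{g^2h^2}.$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E[e^{\tau\hat\sigma}\mid s]\le\exp\Big(\tau\sigma+\frac{2d\tau^2}{gh^2}\Big)\quad\text{for }|\tau|\le\frac{gh}{2d}. \tag{13}$$

Let $B=1+2d/(gh^2)$ and $|\tau|\le h/B$. Then (13) applies, $|\tau\sigma|\le h/\sqrt v\le1$, and $\tau^2B\le1$. Therefore $\mathbb Ee^{\tau\hat\sigma}\le e^{\tau^2B}\le1+2\tau^2B$.

For $x\in\{0,1\}$ we have $e^{xy}-1-xy\le e^y-1-y$. As $\mathbb E\hat\sigma=0$, it follows that

$$\mathbb Ee^{\tau x_{ij}\hat\sigma}\le\exp\big(\tau\,\mathbb E[x_{ij}\hat\sigma]+2\tau^2B\big),\qquad \mathbb E[x_{ij}\hat\sigma]=h_i\Gamma(t_i,z).$$

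The Chernoff bound with $\tau=\pm\theta h/(16B)$ now gives

$$\mathbb P\Big(\max_z|T_{iz}-h_i\Gamma(t_i,z)|\ge\frac{\theta h}4\Big)\le2d\exp\Big(-\frac{l\theta^2h^2}{128B}\Big).$$

This is at most $\alpha/2$ for $l=\lceil128B\theta^{-2}h^{-2}\ln(4d/\alpha)\rceil$.

Finally, $\max_z\Gamma(t_i,z)=1$ and $\min_z\Gamma(t_i,z)\ge-1+\theta$. Outside the event just bounded, we thus have

$$a_i\big(\max_zT_{iz}+\min_zT_{iz}\big)\ge\theta h/2.$$

This margin absorbs the $o(1)$ calibration error, so (12) is correct. ∎

We now return to model (2) and determine the tradeoff between budget and workload, up to a constant factor in each. Define

$$K=\frac{r\Delta^2}d,\qquad \Psi(x)=d+\frac{d^2}{e^x-1}.$$

**Theorem 3.** *There are universal constants $c_1,c_2>0$ such that, for all $d\ge3$, $r\ge3$, $\Delta\le1/4$ and $\alpha\le1/8$,*

$$c_1\frac{\Psi(26K)}{\Delta^2}\ln\frac d\alpha\;\le\;L_r\;\le\;c_2\frac{\Psi(K/216)}{\Delta^2}\ln\frac d\alpha.$$

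*In particular, $L_r=\Theta\big(\frac{d^3}{r\Delta^4}\ln\frac d\alpha\big)$ for $3\le r\le d/\Delta^2$.*

**Remark 4.** The budget has the order of (5) once $r$ is a large enough multiple of $d\Delta^{-2}\ln d$. As $d\to\infty$, a workload of this order is also necessary. It is smaller than the pilot workload of [6], [7] by a factor of order at least $d/\Delta^2$.

**Proof of the upper bound.** For $K\le216\ln8$, Theorem 2 gives the budget $O\big((d+d^2/K)\Delta^{-2}\ln(d/\alpha)\big)$, which suffices. So assume that $\delta:=e^{-K/216}\le1/8$. In this range we round the scores.

With $v=(d-1)/d^2$, the variable $\sigma_j(z)$ takes two values at distance $1/\sqrt v$. Let $y_j(z)$ indicate that $\hat\sigma_j(z)$ exceeds their midpoint. Apply (13) with $\tau=\pm gh\Delta/(12d)$. A deviation of $1/(3\sqrt v)$ in a given direction then has conditional probability at most $e^{-g\Delta^2/(72d)}\le\delta$, because $g\ge r/3$.

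The score for class $z$ uses only pilots of type $z$. Hence, for large $m$,

$$\mathbb E[y_j(z)\mid w_j]=\delta_z+\gamma_z\mathbb 1(w_j=z),\qquad \delta_z\le\delta,\quad \tfrac34\le\gamma_z\le1.$$

Take $l$ even and split $\mathcal N_i$ into pairs $(j,j')$. Redefine $T_{iz}$ as the average over these pairs of

$$\tfrac12(x_{ij}-x_{ij'})\big(y_j(z)-y_{j'}(z)\big).$$

The terms are independent and bounded by $1/2$. Each has second moment at most $1/d+\delta$ and mean $a_i(p_i-q_i)v\gamma_z\Gamma(t_i,z)$. Since $\Gamma\ge-1/2$,

$$a_i\big(\max_z\mathbb ET_{iz}+\min_z\mathbb ET_{iz}\big)\ge\Delta v/4.$$

By Bernstein's inequality, $l=O\big((d+d^2\delta)\Delta^{-2}\ln(d/\alpha)\big)$ puts every $T_{iz}$ within $\Delta v/10$ of its mean with probability at least $1-\alpha/2$. Then (12) is correct. It remains to note that $d+d^2\delta\le\Psi(K/216)$. ∎

**Proof of the lower bound.** Take the balanced instance with independent uniform labels, and condition on the assignment. Fix a task $i$, and reveal the labels and types $\mathcal G$ of all the other tasks. Only the workers in $\mathcal N_i$ then carry information about $a_i$.

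For $j\in\mathcal N_i$, let $Y_j$ be the worker's answers to other tasks, and let $\pi_j(z)=\mathbb P(w_j=z\mid\mathcal G,Y_j)$. Given $\mathcal G$, let $Q$ be the law under which the $Y_j$ have their true distribution and the $m_{ij}$ are independent fair coins. By (6), the hypothesis $(a_i,t_i)=(a,t)$ has density

$$\Lambda_{a,t}=\prod_{j\in\mathcal N_i}\Big(1+2\Delta a\,m_{ij}\big(\pi_j(t)-1/d\big)\Big)$$

with respect to $Q$. Consequently,

$$\mathbb E_Q[\Lambda_{a,t}\Lambda_{a,t'}]\le e^{V_{tt'}},\qquad V_{tt'}:=4\Delta^2\sum_{j\in\mathcal N_i}\operatorname{Cov}\big(\pi_j(t),\pi_j(t')\mid\mathcal G\big). \tag{14}$$

*Step 1: the covariances.* Fix $j$, and let $n_z$ count this worker's other tasks of type $z$. Let $P_0$ be the law $Y_j$ would have if the worker were a specialist in nothing. Let $\lambda_z$ be the likelihood ratio of the hypothesis $w_j=z$ against $P_0$.

Under $P_0$ the $\lambda_z$ are independent with mean one. Both $p_i(1-p_i)$ and $q_i(1-q_i)$ are at least $3/16$, so

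$$\max\big(\mathbb E_0\lambda_z^2,\ \mathbb E_0\lambda_z^{-1}\big)\le\varphi_z:=(1+6\Delta^2)^{n_z}.$$

The true density of $Y_j$ is $\bar\lambda=\frac1d\sum_z\lambda_z$, and $\pi_j(z)=\lambda_z/(d\bar\lambda)$. By Harris's inequality,

$$d^2\,\mathbb E[\pi_j(t)\pi_j(t')\mid\mathcal G]=\mathbb E_0[\lambda_t\lambda_{t'}/\bar\lambda]\le\mathbb E_0[\lambda_t\lambda_{t'}]\;\mathbb E_0[1/\bar\lambda].$$

Convexity gives $1/\bar\lambda\le\frac1d\sum_z1/\lambda_z$, so

$$\mathbb E_0\frac1{\bar\lambda}-1=\mathbb E_0\frac{(\bar\lambda-1)^2}{\bar\lambda}\le\frac1{d^3}\sum_{z}\mathbb E_0\frac{\big(\sum_u(\lambda_u-1)\big)^2}{\lambda_z}\le\frac1{d^3}\sum_{z,u}\varphi_z(\varphi_u-1)=:\psi_j.$$

In the last step the cross terms vanish, since each contains an independent centered factor. Thus $d^2$ times the covariance in (14) is at most $\psi_j$ for $t\ne t'$, and at most $\varphi_t-1+\varphi_t\psi_j$ for $t=t'$.

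Now average over $\mathcal G$, and put $\omega=e^{26K}-1$. Each $n_z$ is binomial with at most $r$ trials and success probability $1/d$. Also $(1+6\Delta^2)^3-1\le26\Delta^2$. Hölder's inequality therefore gives

$$\mathbb E[\varphi_t\varphi_z(\varphi_u-1)]\le\mathbb E[\varphi_t\varphi_z\varphi_u]-1\le\mathbb E\varphi_1^3-1\le\omega.$$

Hence $\mathbb E\psi_j\le\mathbb E[\varphi_t\psi_j]\le\omega/d$ and $\mathbb E\varphi_t-1\le\omega$. With $U=4\Delta^2d^{-2}\sum_j\psi_j\ge0$ and $\nu=8|\mathcal N_i|\Delta^2\omega/d^2$, we obtain

$$\mathbb EV_{tt}\le\nu,\qquad V_{tt'}\le U\ \ (t\ne t'),\qquad \mathbb EU\le\nu/d. \tag{15}$$

Alternatively, we may reveal $w_j$ as part of $Y_j$. Then (14) and (15) hold with $U=0$ and $\nu=4|\mathcal N_i|\Delta^2/d$. Using the better of the two choices, we may take

$$\nu=\nu_i:=16|\mathcal N_i|\Delta^2/\Psi(26K).$$

*Step 2: the $\ln(1/\alpha)$ term.* Reveal $t_i=t$ as well. Since $\sqrt{1-x}\ge e^{-x}$ on $[0,1/4]$, the Bhattacharyya coefficient of the two labels satisfies

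$$\prod_j\mathbb E\Big[\sqrt{1-4\Delta^2(\pi_j(t)-1/d)^2}\;\Big|\;\mathcal G\Big]\ge e^{-V_{tt}}.$$

The Bayes error is at least a quarter of the square of this coefficient. Let $\bar\nu$ be the mean of $\nu_i$ over tasks and assignments. Jensen's inequality gives $\alpha\ge\frac14e^{-2\bar\nu}$. As $\alpha\le1/8$, this implies $\bar\nu\ge\frac16\ln(1/\alpha)$.

*Step 3: the $\ln d$ term.* Keep $t_i$ hidden, and suppose $\nu_i\le(\ln d)/100$. Let $G=\{t:V_{tt}\le\frac12\ln d\}$. By Markov's inequality, $\mathbb E|G^c|\le d/50$.

The label $a$ has density $\Lambda_a=\frac1d\sum_t\Lambda_{a,t}$. Applying (14) and the Cauchy–Schwarz inequality to the types in $G$ yields

$$\mathbb E_Q|\Lambda_a-1|\le\min\Big\{2,\ \frac{2|G^c|}d+\big(d^{-1/2}+e^U-1\big)^{1/2}\Big\}.$$

By (15), $\mathbb EU\to0$ as $d\to\infty$, so the right side has mean at most $0.04+o(1)$. The Bayes error is the mean of $\frac12-\frac14\mathbb E_Q|\Lambda_+-\Lambda_-|$. It is therefore at least $0.4$ once $d$ exceeds a universal $d_0$.

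If $d>d_0$ and $\bar\nu\le(\ln d)/200$, this applies in expectation to at least half of the tasks, contradicting $\alpha\le1/8$. Together with Step 2, which also covers $d\le d_0$, this gives $\bar\nu\ge c\ln(d/\alpha)$ for a universal $c>0$. ∎

### C. Second Algorithm: When Workloads Are Unrestricted

Let $E_0$ be Gallager's function for the binary symmetric channel with crossover probability $\frac12-\Delta$:

$$E_0(\rho)=\rho\ln2-(1+\rho)\ln\Big[(\tfrac12+\Delta)^{\frac1{1+\rho}}+(\tfrac12-\Delta)^{\frac1{1+\rho}}\Big].$$

Define

$$l^*=\inf_{0<\rho\le1}\frac{\rho\ln d+\ln(1/\alpha)}{E_0(\rho)}. \tag{16}$$

Write $D(\cdot\|\cdot)$ for the binary relative entropy, and let $I=D(\frac12+\Delta\,\|\,\frac12)$. The function $E_0$ is increasing and concave, with $E_0(0)=0$ and $E_0'(0)=I$ [18]. So $E_0(\rho)/\rho$ increases to $I$ as $\rho\downarrow0$, and

$$\frac{\ln(d/\alpha)}I\le l^*\le\frac{\ln(d/\alpha)}{E_0(1)}. \tag{17}$$

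**Algorithm 2 (for unrestricted workloads).** Fix a small $\varepsilon>0$. Put $l=\lceil(1+2\varepsilon)l^*\rceil$, $\gamma=d^{-1/8}$, $l'=\lceil\gamma^2l\rceil$ and $\Delta'=\Delta-\gamma$.

- *Stage 1 (Clustering Workers).* Give the same $n=\lceil m^{1/4}\rceil$ pilot tasks to $n$ workers. Put $j$ and $j'$ in the same cluster if, for every two other workers $k,k'$,
  $$\frac1n\sum_{i=1}^n(x_{ij}-x_{ij'})(x_{ik}-x_{ik'})<\frac{\Delta^2}d. \tag{18}$$

- *Stage 2 (Finding the Direction of the Outlying Cluster).* For each remaining task, with probability $2\alpha(1-\varepsilon)$, make no query and output a fair coin. Otherwise, query $l'+l$ workers from every cluster. Let $\hat b$ be the overall fraction of $+1$ answers among the first $l'$ workers of all clusters. Let $S_z$ count the $+1$ answers among the other $l$ workers of cluster $z$.

  Output $+1$ if $\hat b<\Delta-\gamma^2$, and $-1$ if $\hat b>1-\Delta+\gamma^2$. In all other cases output $\operatorname{sign}(Z_+(\hat b)-Z_-(\hat b))$, where
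  $$Z_\pm(b)=\sum_{z=1}^d\Big(\frac{b\pm\Delta'}b\Big)^{S_z}\Big(\frac{1-b\mp\Delta'}{1-b}\Big)^{l-S_z}. \tag{19}$$

**Theorem 4.** *Fix $\Delta\in(0,1/2)$ and $\alpha_0<1/2$. As $d\to\infty$, uniformly in $\alpha\in(0,\alpha_0]$,*

$$L_{\sf seq}=(1+o(1))\,L^\circ_{\sf seq}=(1+o(1))\,(1-2\alpha)\,d\,l^*.$$

*For large $d$, Algorithm 2 attains this budget within a factor $1+O(\varepsilon)$.*

**Remark 5.** For fixed $\alpha$, the budget is asymptotically $(1-2\alpha)d\ln d/I$. Since $E_0(1)\ge\Delta^2$ and $I\ge2\Delta^2$, it improves on (5) by a factor of at least four for every $\alpha$, and at least eight for fixed $\alpha$. The class of instances with all $q_i\ge1/2$ lies between the two classes in the theorem, so it has the same minimax budget. The statement concerns the worst case: it says that a misleading crowd is no harder than an ignorant one. A crowd known to have a fixed $q>1/2$ is much cheaper [7].

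Because $L^\circ_{\sf seq}\le L_{\sf seq}$, it suffices to bound $L_{\sf seq}$ from above and $L^\circ_{\sf seq}$ from below.

**Proof of the upper bound.** We first analyze the clustering. Given the worker types, the terms in (18) are independent and bounded by one. They have mean zero if $w_j=w_{j'}$. They have mean at least $2\Delta^2/d$ if $w_k=w_j\ne w_{j'}=w_{k'}$.

By Hoeffding's inequality, with probability tending to one as $m\to\infty$, the clusters are the types and each has at least $l+l'$ members. Stage 1 thus contributes a vanishing amount to both the error and the budget. From now on, $o(\cdot)$ refers to $d\to\infty$.

Consider a queried task. By symmetry take $a_i=+1$, and put $b=q_i\le1-\Delta$. We have $|\mathbb E\hat b-b|\le1/d$, so Hoeffding's inequality and (17) give

$$\mathbb P(|\hat b-b|>\gamma^2)\le2\exp(-ld^{1/4}/2)=o(\alpha).$$

The estimate $\hat b$ is independent of $(t_i,S_1,\dots,S_d)$. Condition on a value with $|\hat b-b|\le\gamma^2$. Then $\hat b\le1-\Delta+\gamma^2$, so an error can occur only when (19) is used.

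In that case, for large $d$, the numbers $b$, $\hat b$, $b\pm\Delta'$ and $\hat b\pm\Delta'$ all lie in $[\gamma/2,1-\gamma/2]$. Therefore $Z_\pm(\hat b)$ is within a factor $e^{4\gamma l}$ of $Z_\pm:=Z_\pm(b)$, and an error implies $Z_+\le e^{8\gamma l}Z_-$.

This last event is decreasing in each $S_z$, so we may lower $p_i$ to $b+\Delta'$. The counts then have density $Z_+/d$ with respect to the law $Q$ under which they are independent $\mathrm{Bin}(l,b)$ variables. The conditional error probability is thus at most

$$\frac1d\,\mathbb E_Q\big[Z_+\mathbb 1(Z_+\le e^{8\gamma l}Z_-)\big]\le\frac{e^{4\gamma l}}d\,\mathbb E_Q\sqrt{Z_+Z_-}. \tag{20}$$

Let $\rho\in(0,1]$ and $u=1/(1+\rho)$. Let $W_\pm$ be the sum of the $u$-th powers of the terms of $Z_\pm$, so that $Z_\pm\le W_\pm^{1/u}$. The sum $W_+$ increases in each $S_z$, and $W_-$ decreases. Since $1/(2u)\le1$, the inequalities of Jensen and Harris give

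$$\mathbb E_Q\sqrt{Z_+Z_-}\le(\mathbb E_QW_+\,\mathbb E_QW_-)^{\frac1{2u}}=d^{1+\rho}\big[H(b+\Delta',b)\,H(1-b+\Delta',1-b)\big]^{\frac l{2u}},$$

where $H(x,y)=x^uy^{1-u}+(1-x)^u(1-y)^{1-u}$.

The function $H$ is jointly concave, and the two points at which it is evaluated have midpoint $(\frac12+\Delta',\frac12)$. By the arithmetic–geometric mean inequality,

$$H(b+\Delta',b)\,H(1-b+\Delta',1-b)\le H(\tfrac12+\Delta',\tfrac12)^2.$$

So the bound is largest when the non-specialists guess at random. Now $H(\frac12+\Delta,\frac12)^{1/u}=e^{-E_0(\rho)}$ and $\Delta'\to\Delta$. Hence (20) is at most

$$d^\rho\exp\big(-lE_0(\rho)+o(l)\big), \tag{21}$$

uniformly in $b$ and $\rho$.

Choose $\rho_0\in(0,1]$ with $I\le(1+\varepsilon)E_0(\rho_0)/\rho_0$. Restricting (16) to $\rho\ge\rho_0$ raises its value by a factor of at most $1+\varepsilon$. At the restricted minimizer, (21) is at most

$$\alpha\exp\big(-\varepsilon l^*E_0(\rho_0)+o(l^*)\big)=o(\alpha).$$

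The total error is at most $(1-\varepsilon)\alpha+o(\alpha)<\alpha$. The budget of Stage 2 is $(1-2\alpha(1-\varepsilon))\,d\,(l+l')$, which is $(1+O(\varepsilon))(1-2\alpha)\,d\,l^*$. ∎

**Proof of the lower bound.** Let $p=\frac12+\Delta$ and $q=\frac12$, with independent uniform labels. Fix a task $i$. Reveal all worker types, and the labels and types of all other tasks. The set $\mathcal N_i$ is independent of $(a_i,t_i)$, and later answers give no further information about $a_i$.

Fix a small $\varepsilon>0$ and put $l_0=\lfloor(1-\varepsilon)l^*\rfloor$. Call a type *light* if it has at most $l_0$ workers in $\mathcal N_i$, and let $k$ be the number of light types. Let $e(k,l)$ be the Bayes error for a task whose type is uniform on $k$ types, with $l$ answers from each type.

Reveal whether $t_i$ is light, and add answers until each light type has exactly $l_0$. This shows that the conditional error on task $i$ is at least $\frac kd\,e(k,l_0)$. We claim that, for large $d$,

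$$e(k,l_0)\ge\min\{\tfrac12-\varepsilon,\ \alpha/\varepsilon\}\qquad\text{whenever }\varepsilon d\le k\le d. \tag{22}$$

Assume (22), and let $\kappa$ be the average of $\mathbb E[k/d]$ over the tasks. Then $\alpha\ge(\kappa-\varepsilon)\min\{\frac12-\varepsilon,\alpha/\varepsilon\}$, so $\kappa\le2\alpha+O(\varepsilon)$. The budget is at least $(1-\kappa)dl_0$, which proves the theorem.

It remains to prove (22). Define $Z_\pm$ as in (19), with $k$ terms, $b=\frac12$, and $\Delta$ in place of $\Delta'$. Let $Q$ make all answers fair coins. Then

$$e(k,l)=\frac1{2k}\,\mathbb E_Q\min(Z_+,Z_-). \tag{23}$$

*Case 1: $l_0I\le(1-\varepsilon/2)\ln d$.* Take $l=l_0$ and delete from $Z_+$ the terms exceeding $d^{1-\varepsilon/4}$. The $Q$-mean of the deleted part of a term equals the probability that the term exceeds this level when $S_z\sim\mathrm{Bin}(l_0,p)$. Under that law its logarithm has mean $l_0I$ and variance $O(l_0)$, so the probability is $o(1)$.

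The remaining part of $Z_+/k$ has $Q$-mean $1-o(1)$ and variance at most $d^{1-\varepsilon/4}/k=o(1)$. Thus $\mathbb E_Q|Z_+/k-1|\to0$, and likewise for $Z_-$. By (23), $e(k,l_0)\to1/2$.

*Case 2: $l_0I>(1-\varepsilon/2)\ln d$.* Then $l^*I>(1+\varepsilon/2)\ln d$. Evaluate (16) at a fixed $\rho$ with $I\le(1+\varepsilon/4)E_0(\rho)/\rho$. This gives

$$(1+\varepsilon/2)\ln d<(1+\varepsilon/4)\big(\ln d+\rho^{-1}\ln(1/\alpha)\big),$$

so $\ln d=O(\ln(1/\alpha))$. Here and below, constants may depend on $\varepsilon$ and $\Delta$.

Put $l=\max\{l_0,\lceil\ln d/I\rceil\}$. Then $l=O(\ln(1/\alpha))$, $e(k,l_0)\ge e(k,l)$, and $R:=(\ln d)/l\le I$. By (16) and $E_0(\rho)\le\rho I$,

$$lE_0(\rho)-\rho\ln d\le(1-\varepsilon)\ln(1/\alpha)+I\qquad\text{for all }\rho\in[0,1]. \tag{24}$$

Let $x\in[\frac12,p]$ and $s=\lfloor xl\rfloor$. Let $P_s$ and $Q_s$ be the probabilities of $s$ under $\mathrm{Bin}(l,p)$ and $\mathrm{Bin}(l,\frac12)$. Consider the event that one of the first $\lfloor k/2\rfloor$ counts equals $s$ and one of the other counts equals $l-s$. It has $Q$-probability at least $c\min(1,dQ_s)^2$, and on it both $Z_\pm$ are at least $P_s/Q_s$. By (23) and Stirling's formula, uniformly in $x$,

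$$e(k,l)\ge\frac c2P_s\min\Big(dQ_s,\frac1{dQ_s}\Big)=\exp\Big(-l\big[D(x\|p)+|D(x\|\tfrac12)-R|\big]+o(l)\Big). \tag{25}$$

For $u=1/(1+\rho)$, let $x_\rho=p^u/(p^u+(1-p)^u)$. Direct substitution gives

$$D(x_\rho\|p)+\rho D(x_\rho\|\tfrac12)=E_0(\rho).$$

If $R<D(x_1\|\frac12)$, choose $\rho=1$. Otherwise choose $\rho\in[0,1]$ with $D(x_\rho\|\frac12)=R$, which is possible since $D(x_0\|\frac12)=I\ge R$. In both cases, at $x=x_\rho$ the bracket in (25) equals $E_0(\rho)-\rho R$.

By (24), $e(k,l)\ge\alpha^{1-\varepsilon+o(1)}$. Since $\alpha\to0$ in this case, this exceeds $\alpha/\varepsilon$ for large $d$. ∎

## V. Numerical Comparison

The table evaluates the coefficient of $d\ln(d/\alpha)$ in each budget as $d\to\infty$ and $\alpha\to0$. The entries come from the formulas above, not from simulation.

| $\Delta$ | Bound (5), which needs $q=1/2$ | Theorem 4, $\ln\frac1\alpha\gg\ln d$ | Theorem 4, $\ln\frac1\alpha\ll\ln d$ |
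|---|---|---|---|
| 0.10 | 400 | 98.5 | 49.7 |
| 0.25 | 64 | 14.4 | 7.6 |
| 0.40 | 25 | 4.5 | 2.7 |

## VI. Conclusions

We showed that specialization can replace the assumption that the crowd is right. Three types and three answers per worker are necessary and sufficient. Small workloads carry a price, which we determined up to constant factors. For large workloads and many types, the minimax price vanishes to first order.

Three questions remain open. The constants in the exponent of Theorem 3 do not match. We have not optimized the number of tasks needed to amortize the pilot stages. Finally, the lower bounds of Theorems 3 and 4 do not cover schemes that query a task again after seeing its answers.
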